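# Rewriting Join-on-Free ELHI Ontology-Mediated Queries under the Trail and Acyclic Path Modes of GQL

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that rewrite ontology-mediated navigational queries assume that the database matches arbitrary walks. Cypher by default matches only trails, which repeat no edge, and GQL has a trail mode and an acyclic mode. For each of these two modes, we determine exactly which queries can be rewritten. We cover $\mathcal{ELHI}$ ontologies with data tests, and join-on-free conjunctions of nested two-way regular path queries whose steps each read one edge.

Either such a query has an existential GQL rewriting, or it has no rewriting in that mode even if we allow negation, nested subqueries, aggregation of values over all matches, and arbitrary computation on the matched paths. No complexity-theoretic assumption is needed. Given the satisfiable combinations of data tests, we can tell the two cases apart in doubly exponential time, and compute a rewriting when one exists. The negative case already occurs for one regular path query and two DL-Lite role inclusions.

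## 1 Introduction

In ontology-based data access, a query is answered over the data together with everything that an ontology implies about it. The ontology and the query form an *ontology-mediated query* (OMQ). The preferred way of answering an OMQ is to *rewrite* it into a query that an ordinary database engine can run on the unchanged data.

Löhnert, Augsten, Okulmus and Ortiz [13] recently developed this approach for property graphs. They rewrite join-on-free conjunctive nested two-way regular path queries (CN2RPQs) under a variant of DL-Lite. They name two features whose absence from practical languages had held the approach back: nesting, and the homomorphism semantics, under which a path may be any walk.

The second difficulty is only partly resolved. Cypher, the language in which the prototype of [13] runs its output, by default matches only *trails* [8]. GQL offers the modes `TRAIL` and `ACYCLIC`, and admits unbounded walks only under a selector [9]. A rewriting that is correct for walks can lose answers in either mode. One may hope that a better rewriting recovers them. Complexity theory does not rule this out: trail matching is NP-hard, so the usual NL argument does not even exclude PTime-hard ontologies.

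We determine when the lost answers can be recovered. Our results hold for $\mathcal{ELHI}$ with data tests and for join-on-free CN2RPQs, and we make the following contributions:

1. We identify two finite obstructions, *forks* and *conflicts*. An OMQ with either has no rewriting in a very permissive model of query languages for the given mode. In trail mode, this applies to $(r_1r_2r_3)^*$ under the axioms $p\sqsubseteq r_1$ and $p\sqsubseteq r_2$, and to $(rrs)^*$ with no ontology.
2. We prove that there is no other obstruction. Every remaining OMQ has an existential GQL rewriting, which also stays correct under the walk semantics. Thus negation, aggregation and computation on paths make no further OMQ rewritable, and every rewritable OMQ has NL data complexity.
3. We show that rewritability is decidable in 2ExpTime, given the satisfiable combinations of data tests.

Section 2 fixes the setting, and Section 3 associates a finite algebra with an OMQ. Section 4 presents the obstructions. Section 5 rewrites a single walk, and Section 6 derives the main result, Theorem 18. Section 7 concludes.

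*Related Work.* Sufficient conditions for rewriting Horn ontologies into GQL under the walk semantics are given in [1, 5]. Earlier Cypher prototypes [6, 12] support restricted path expressions. Gheerbrant et al. [10] study the expressive power of GQL without path modes. The works [2, 15, 16] study the complexity of finding a simple path or trail that matches a given expression. Our question is different: we keep the walk semantics of the input and ask whether *any* query over trails or acyclic paths computes it.

Several of our tools have known origins. The view of OMQs as constraint problems is from [4]. Forks adapt the gadgets with which Lutz and Sabellek [14] classify $\mathcal{EL}$ queries. The lower bound combines Hella's bijective games [11] with the idea behind the undefinability of Boolean formula evaluation in weak logics on trees [17]. The rewriting uses Simon's factorisation forests [18].

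## 2 Ontology-Mediated Querying under Path Modes

**Data model.** A *property graph* $G$ is a finite directed multigraph. Nodes carry concept names, each edge carries one role name, and both may carry property values. A *data test* compares a property of a node or edge with a constant.

A *walk* $v_0f_1v_1\cdots f_nv_n$ may traverse edges in either direction. It is a *trail* if its edges are distinct, and *acyclic* if its nodes are. We fix one of these two *modes* and call the walks that it allows *legal paths*.

**Ontology language.** An $\mathcal{ELHI}_{PG}$ TBox consists of:

- inclusions between concepts built from $\top$, concept names, $\sqcap$ and $\exists r.C$, where $r$ may be an inverse role;
- inclusions between possibly inverse roles;
- inclusions $T\sqsubseteq A$ and $T\sqsubseteq r$, where $T$ is a set of data tests.

This covers the positive inclusions of the logic of [13]. Remark 20 adds concept disjointness.

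**Query language.** A nested two-way regular path expression is an automaton with two kinds of transitions. One kind checks a concept name, a data test or a nested expression at the current node. The other traverses an edge that has given roles and passes given tests. As in GQL, the conditions of one transition, or of one axiom $T\sqsubseteq r$, refer to a single edge. In [13] they refer to a pair of nodes.

A connected, non-Boolean conjunction of such expressions is *join-on-free* if its atoms share only answer variables. The other variables can be absorbed into nested tests [13]. We therefore fix an OMQ $Q=(\mathcal T,q)$ with
$$q(\vec x)=\alpha_1(x_1,y_1)\wedge\dots\wedge\alpha_m(x_m,y_m),$$
where all variables are answer variables. Certain answers are defined as usual, with the walk semantics. A *rewriting* is a query that returns the certain answers on every property graph.

**Target languages.** We use a small language for constructing rewritings and a large one for ruling them out.

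**Definition 1 (Basic queries).** *Basic queries* are built with $\wedge$, $\vee$ and $\exists$ from equalities, edge atoms, Boolean conditions on the labels and data tests of one node or edge, and *patterns*. A pattern is a regular expression whose letters have the form "an edge between $z$ and $z'$ such that $\theta(z,z')$", for a basic query $\theta$. It holds for $(x,y)$ if some legal path from $x$ to $y$ matches it.

In GQL, such a letter is an edge pattern with a `WHERE EXISTS` condition.

**Definition 2 (Path programs).** Let variables range over nodes, edges and legal paths. *Terms* are formed as follows.

1. Every function of the isomorphism type of a tuple $\vec p$ is a term. This type records the labels, property values and edge directions along $\vec p$, and which of its nodes and edges coincide.
2. Every function of finitely many terms is a term.
3. If $t(\vec p,p)$ is a term, so is the multiset of its values as $p$ ranges over the graph.

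A *path program* is a Boolean-valued term with free variables $\vec x$.

Path programs express basic queries, negation, counting, sums, shortest legal paths, and any computation on the values along a path. They also express subqueries inside repetitions: rule 3 can collect the value of a subquery together with the positions of its arguments on a path. They do not cover unbounded walks, an order on identifiers, or iteration over nodes and edges collected from unboundedly many matches.

**Example 3.** Let $q=(r_1r_2r_3)^*(x,y)$, in trail mode. A shortest matching walk never visits a node twice in the same automaton state. Without an ontology it is therefore a trail, and $q$ is its own rewriting.

Under $\{p\sqsubseteq r_1,\ p^-\sqsubseteq r_2\}$, the usual rewriting $((r_1\cup p)(r_2\cup p^-)r_3)^*$ is incomplete, since it cannot go back along a $p$-edge. A shortest walk repeats an edge only by such an immediate return. Hence
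$$\big(((r_1\cup p)(r_2\cup p^-)\cup\langle p\rangle)\,r_3\big)^*$$
is a rewriting. Under $\{p\sqsubseteq r_1,\ p\sqsubseteq r_2\}$, we will see that no path program is one.

## 3 Labellings and Wires

We regard node tests as concept names and edge transitions as role names. A transition holds on the data edges that satisfy it, and is a superrole of every role that implies it.

By Proposition 4.3 of [3], for each $\alpha_i$ one can compute in polynomial time a set of $\mathcal{ELI}$ axioms and concept names $M_i,N_i$ with the following property. A pair $(a,b)$ is a certain answer to $\alpha_i$ iff adding these axioms and the assertion $M_i(b)$ entails $N_i(a)$. These axioms derive only their own fresh concept names. Let $\mathcal T'$ be the normal form of $\mathcal T$ together with all of them.

A *labelling* of $G$ assigns to each node $v$ a set $\lambda(v)$ of concept names of $\mathcal T'$ such that:

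- $\lambda(v)$ contains the names that hold at $v$ and is closed under $\mathcal T'$-consequence;
- if $\exists r.A\sqsubseteq A'$ is in $\mathcal T'$, an edge read from $u$ to $v$ has the (possibly implied) role $r$, and $A\in\lambda(v)$, then $A'\in\lambda(u)$.

Labellings are closed under pointwise intersection. As usual for Horn logics, the least labelling consists of the entailed assertions [7].

The *sort* of a node records which concept names and data tests of $Q$ hold there. The sort of an edge records the same for role names and data tests, together with the sorts of its ends. We consider only satisfiable sorts, and fix concrete labels and property values for each.

**Lemma 4.** *(a) An assignment $a$ of nodes to $\vec x$ is a certain answer iff every labelling with $M_i\in\lambda(a(y_i))$ for all $i$ has $N_i\in\lambda(a(x_i))$ for all $i$.*

*(b) If $(u,v)$ is a certain answer to $\alpha_i$ in $G$, then some finite tree has a certain answer to $\alpha_i$ and a sort-preserving homomorphism to $G$ that sends this answer to $(u,v)$.*

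*Proof.* Part (a) follows from the facts above. For (b), unravel $G$ into the tree of all walks from $u$. Labellings of $G$ pull back to this tree, and derivations in $G$ can be repeated at every copy of a node. So each copy has the same entailed concept names, and the same anonymous part in the canonical model, as its original. A run of $\alpha_i$ therefore lifts to a run from the root to a copy of $v$. By compactness, a finite subtree suffices. ∎

Let $B$ be the finite set of *labels*, that is, pairs of a node sort and a set allowed at that sort. For labels of the same sort, $\le$ denotes inclusion and $\wedge$ intersection.

**Definition 5 (Wires).** A *wire* is a graph with a first and a second *terminal*. The basic wires are a single edge, a single node $1$ that serves as both terminals, and a pair $\top$ of unconnected nodes, each with any sorts. Further wires are built by series composition $WW'$, parallel composition $W\cap W'$ and reversal $W^{-1}$. Only nodes of the same sort are glued.

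The *relation* $[W]\subseteq B^2$ consists of the pairs of terminal labels in the labellings of $W$. The finite set of all these relations is $\mathcal R$.

The three operations correspond to composition, intersection and converse of relations. Every relation in $\mathcal R$ is non-empty and closed under $\wedge$. We write $x\,r\,y$ for $(x,y)\in r$, and call $b$ a *reflexive point* of $r$ if $b\,r\,b$.

A wire is *bridged* if it has the form $WfW'$ with $f$ a possibly reversed edge. It is *rooted* if its terminals coincide. The rooted wire $\langle W\rangle=1\cap(W\top)$ is $W$ with its second terminal forgotten. Using it, every tree with two distinguished nodes can be written as a wire.

**Definition 6 (Networks).** A *network* consists of one wire for each atom of $q$, glued at the variables. It is *accepting* if these variables form a certain answer. A *context* $K[\cdot]$ is a network with one subterm left open. For $r,r'\in\mathcal R$ of the same sorts, we write $r\preceq r'$ if every context that accepts $r$ also accepts $r'$.

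This is well defined because, by Lemma 4(a), acceptance depends only on the relations of the wires. The preorder $\preceq$ is preserved by the three operations. A smaller relation leaves fewer countermodels, so $r'\subseteq r$ implies $r\preceq r'$.

## 4 Obstructions to Rewriting

### 4.1 Forks and Conflicts

A fork is a conjunction that can be iterated.

**Definition 7 (Fork).** A *fork* consists of a term
$$g(Y,Y')=\big\langle A\,\langle A_1Y\rangle\,\langle A_2Y'\rangle\big\rangle$$
with $A$ bridged, and relations $u\subseteq u'$ of rooted wires, such that $u\not\preceq u'$, $g(u,u)=u$ and $g(u,u')=g(u',u)=u'$.

A conflict is an edge or node through which two signals pass without mixing. A *crossing* $H$ consists of two *lanes*, $A_1fA_2$ and $A_3f^{\pm1}A_4$, whose copies of $f$ are identified. In trail mode $f$ is a possibly reversed edge. In acyclic mode it is a single node.

We also write $H$ for the set of label tuples at the four ends, in the order: start and end of the first lane, start and end of the second. We write $H[P]$ for the result of joining the second end to the third by $P$. This is again a wire, namely one of
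$$A_1\big(f\cap(A_2PA_3)^{-1}\big)A_4,\qquad A_1\big\langle f\,(1\cap A_2PA_3)\big\rangle A_4 .$$

**Definition 8 (Conflict).** A *conflict* consists of a crossing $H$, a bridged wire $\Lambda$ whose relation $w$ satisfies $ww=w$, and labels $b,b'$, such that:

- (C1) both lanes have the relation $w$;
- (C2) $H$ contains $(b,b,b',b')$, and $(c,c,c,c)$ for every reflexive point $c$ of $w$;
- (C3) $w\not\preceq\hat w$, where $\hat w$ is the least relation in $\mathcal R$ that contains $w\cup\{(b,b')\}$.

**Example 9.** Consider $(r_1r_2r_3)^*$ under $\{p\sqsubseteq r_1,\ p\sqsubseteq r_2\}$. We may take $M_1=N_1=S_0$ and the axioms
$$\exists r_1.S_1\sqsubseteq S_0,\qquad \exists r_2.S_2\sqsubseteq S_1,\qquad \exists r_3.S_0\sqsubseteq S_2 .$$
Let the lanes be $r_1r_2r_3\,p\,r_2r_3$ and $r_1\,p\,r_3$, sharing the $p$-edge. Both have the relation $w$ that says: if $S_0$ holds at the end, then it holds at the start.

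The first lane derives $S_0$ at the source of the shared edge, which the incoming $r_1$-edge of the second lane ignores. The second lane derives $S_1$ there, which the incoming $r_3$-edge of the first lane ignores. So $H=w\times w$. Take $b=\emptyset$ and $b'=\{S_0\}$. The trivial context accepts $w$ and rejects every relation containing $(b,b')$, so this is a conflict.

The same computation gives a conflict for $(rrs)^*$. In acyclic mode even $(rs)^*$ has one, with lanes $rs\cdot rs$ and $r\cdot s$ sharing their middle node.

### 4.2 Encoding Boolean Formulas

The *rank*, or Strahler number, of the empty tree is $0$, and that of a single node is $1$. The rank of any other rooted tree is the largest rank of a child subtree, plus one if two children attain it.

We consider formulas built from *true*, *false* and binary $\wedge,\vee$. A *region* is a set of positions of a formula that is closed under ancestors. Given two leaf wires and two *gates*, that is, terms with two holes, each formula $\varphi$ yields a wire $W_\varphi$. In a graph $K[W_\varphi]$, a region *covers* $K$ and the gates and leaves at its positions.

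**Lemma 10.** *If $Q$ has a fork or a conflict, there are leaf wires, gates and a context $K$ such that:*

*(a) $K[W_\varphi]$ is accepting iff $\varphi$ is true;*

*(b) the two holes of the $\vee$-gate have the same terminals, and either all or none of the wires $W_\varphi$ are rooted;*

*(c) every node, edge and legal path of $K[W_\varphi]$ is covered by a region of rank at most $4$.*

*Proof.* For a fork, let the leaves be rooted wires $U,U'$ with relations $u,u'$, and let the gates be $g(P,P')$ and $g(P\cap P',U)$. True formulas have the relation $u$ and false ones $u'$. Choose $K$ witnessing $u\not\preceq u'$.

For a conflict, the true leaf is $\Lambda$ and the false leaf is $\top$. If the lanes share a node, or an edge in opposite directions, we use
$$P\wedge P'=\Lambda\,H[PP']\,\Lambda,\qquad P\vee P'=\Lambda\,H[P\cap P']\,\Lambda .$$
If they share an edge in the same direction, we put $R=(A_2PA_1)\cap(A_4P'A_3)$ and use
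$$P\wedge P'=\Lambda A_1\big((fRf)\cap(A_2A_3)^{-1}\big)A_4\Lambda,\qquad P\vee P'=\Lambda(P\cap P')\Lambda .$$
This $\wedge$-gate contains two copies $H_1,H_2$ of the crossing. It can be traversed in the following order: the first lane of $H_1$, then $P$, the first lane of $H_2$, the second lane of $H_1$, then $P'$, and the second lane of $H_2$.

We claim that $[W_\varphi]\supseteq w$, with equality if $\varphi$ is true, and that $(b,b')\in[W_\varphi]$ if $\varphi$ is false. We argue by induction.

By (C2), every reflexive point of $w$ is one of $[W_\varphi]$. Since $w=w^n$ for all $n\ge1$, each pair in $w$ factors through a reflexive point. The outer copies of $\Lambda$ therefore give $[W_\varphi]\supseteq w$. For true formulas, (C1) gives the reverse inclusion.

For false formulas, the claim is immediate from (C2) and the induction hypothesis, except at the last $\wedge$-gate. There, if $P$ is false, label $H_1$ with $(b,b,b',b')$ and $H_2$ with $(b',b',b',b')$. If $P'$ is false, use $(b,b,b,b)$ and $(b,b,b',b')$.

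Thus the relations of false formulas contain $\hat w$, and (C3) supplies $K$. This proves (a), and (b) holds by construction.

For (c), nodes and edges are covered by a branch. Fix a legal path, and say that it *enters* a position if it uses an edge inside one of the holes of that position. Consider a position whose wire has no endpoint of the path as a non-terminal node. We show that the path enters at most one of its children.

For forks and for the first kind of conflict, the holes lie in a part that is attached by one edge, or in acyclic mode by one node. The path cannot enter the position at all.

For the second kind, the holes lie in parallel in a part that is attached by exactly two edges. These are the copies of $f$, or the bridges of the two copies of $\Lambda$. The path passes through this part at most once, from one of these edges to the other. If both children are gates, each starts and ends with a copy of $\Lambda$. Any of these two bridges of $P$, together with any of those of $P'$, separates the two attaching edges within the part. The passage uses an odd number of the edges of such a pair, hence exactly one. So it cannot use a bridge of each child, as entering both would require.

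The positions excluded above lie on two branches, which form a tree of rank at most $2$. The other entered positions form chains hanging from this tree, which gives rank at most $3$. Adding the root and the children of entered positions covers the path and gives rank at most $4$. ∎

A *matching* is an isomorphism between regions of two formulas that preserves $\wedge$, $\vee$, *true* and *false*. It must preserve left and right below $\wedge$, but need not do so below $\vee$.

The *game with budgets* $k_1,\dots,k_n$ starts with the empty matching $\mu$. In round $i$, Duplicator names a bijection $X\mapsto X'$ between the regions of rank at most $k_i$ of the two formulas. For each $X$ she also names a matching with domain $\mathrm{dom}(\mu)\cup X$ that extends $\mu$ and maps $X$ onto $X'$. Spoiler picks some $X$, and its matching becomes the new $\mu$. Duplicator wins if she can play all rounds.

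Let $T_0=\mathit{true}$, $F_0=\mathit{false}$, and
$$T_{h+1}=(T_h\wedge T_h)\vee(F_h\wedge F_h),\qquad F_{h+1}=(T_h\wedge F_h)\vee(F_h\wedge T_h).$$

**Lemma 11.** *Duplicator wins on $T_h$ and $F_h$ if $h=k_1+\dots+k_n$.*

*Proof.* We use induction on $h$. A round with budget $0$ is trivial, so assume $k_1>0$. Call the four subformulas of index $h-1$ *slots*. Keeping the order of the two disjuncts pairs each left conjunct of $T_h$ with an identical slot of $F_h$. Swapping the disjuncts does the same for each right conjunct.

A region $X$ of rank at most $k_1$ has rank $k_1$ in at most one slot. Duplicator swaps exactly if there is such a slot and it is a right conjunct. She keeps this pairing for the rest of the game. On identical slots she plays the identity. On the other slots $X$ has rank below $k_1$, and she plays her strategy for the budgets $k_1-1,k_2,\dots,k_n$.

Matchings preserve the rank in every slot, so the pairing can be read off from $X'$. Hence in each round the bijections for the slots combine into a bijection. ∎

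**Proposition 12.** *If $Q$ has a fork or a conflict, then no path program is a rewriting of $Q$.*

*Proof.* Consider a program in which rule 3 is nested $n$ times. Let $h=4n$, and let all $n$ budgets be $4$. By Lemma 10(b), a matching induces an isomorphism between the covered parts of $K[W_{T_h}]$ and $K[W_{F_h}]$ that is the identity on $K$.

Suppose that after $i$ rounds this isomorphism maps $\vec p$ to $\vec p\,'$. We claim that every term of nesting depth at most $n-i$ has the same value on both tuples. Rules 1 and 2 are immediate. For rule 3, group the values of $p$ by their least covering region $X$, which has rank at most $4$. The matching for $X$ maps this group bijectively onto the group for $X'$. By induction, the two multisets are equal.

So the program gives the same result on the answer tuple of $K$ in both graphs. By Lemma 10(a), this tuple is a certain answer in only one of them. ∎

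## 5 Rewriting Walks

### 5.1 Propagating along Legal Paths

Our rewriting derives constraints on pairs of labels for a fixed number of rounds.

**Definition 13 (Constraints).** For nodes $u,v$ of $G$, let $C_0(u,v)$ be the intersection of $\top$, the relations of all edges between $u$ and $v$ (read from $u$ to $v$), and $1$ if $u=v$. Let $C_{k+1}(u,v)$ be the intersection of:

- $C_k(u,z)\,C_k(z,v)$ for all nodes $z$;
- $C_k(v_0,v_1)\cdots C_k(v_{n-1},v_n)$ for all legal paths from $u=v_0$ to $v=v_n$ with $n\ge1$.

Let $q_k$ return the assignments $a$ for which the network with relations $C_k(a(x_i),a(y_i))$ is accepting.

**Lemma 14.** *The query $q_k$ is expressible as a basic query. It returns only certain answers, also when its patterns are matched by arbitrary walks.*

*Proof.* We express "$C_k(x,y)\subseteq r$" for each $r\in\mathcal R$, by induction on $k$. Since $\mathcal R$ is finite, this is a finite disjunction over the subsets of $\mathcal R$ whose intersection lies in $r$. Each member $r'$ of the subset must contain one of the relations listed in Definition 13.

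For $k=0$ this is a local condition. For the first item it is an existential quantification over $z$. For the second it is a pattern, because the words over $\mathcal R$ whose product lies in $r'$ form a regular language. Finally, $q_k$ is a disjunction over the accepting tuples of relations.

Every labelling satisfies $(\lambda(u),\lambda(v))\in C_k(u,v)$, whichever walks are used in the second item. Soundness follows from Lemma 4(a). ∎

The relations $C_k(u,v)$ decrease with $k$, and $C_k(v,u)=C_k(u,v)^{-1}$. We call $r$ *available at level $k$* between $u$ and $v$ if $r\preceq C_k(u,v)$. The following rules are immediate.

- (A1) If $r$ is available, so is every $r'\preceq r$, and in particular every $r'\supseteq r$ of the same sorts.
- (A2) Converse and intersection preserve the level.
- (A3) Composition raises the level by at most $1$.
- (A4) A product along a legal path raises the level by at most $3$, even if it has any number of further factors contained in $1$ at the nodes of the path.

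For (A4), intersect the factors at each node, and absorb them into the neighbouring edges by (A3).

### 5.2 Skipping over Loops

We will shorten a walk to a legal path by skipping its loops. The next lemma turns a failure of this process into condition (C2). It is where we need the ontology to be Horn. We write $g^+$ for the transitive closure of $g$.

**Lemma 15.** *Let $X$ be a finite meet-semilattice with a preorder $w$. Let $\beta\subseteq X^2$ and $H\subseteq X^4$ be closed under meets and contain all constant tuples. Suppose that each $(b_1,b_2,b_3,b_4)\in H$ satisfies $b_1\,w\,b_2$ and $b_3\,w\,b_4$, and stays in $H$ when $b_2$ is replaced by a $w$-successor or $b_3$ by a $w$-predecessor. Let*
$$g=\{(b_1,b_4)\mid(b_1,b_2,b_3,b_4)\in H\text{ for some }(b_2,b_3)\in\beta\}.$$
*If $g\not\subseteq w$ and $\beta\subseteq g^+$, then $H$ contains a tuple $(b,b,b',b')$ with $(b,b')\notin w$.*

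*Proof.* Meeting all elements of a $g$-path with a fixed element gives a $g$-path. If $(x,y)\in g\setminus w$, then $(x,x\wedge y)$ or $(x\wedge y,y)$ is in $g\setminus w$ too. So there is a minimal $d$ such that some pair in $g\setminus w$ has both components $\le d$. We have:

$(\ast)$ if $(x,y)\in g^+$ and $x,y<d$, then $x\,w\,y$.

Indeed, meeting the path with $x$, and then with $y$, gives $g$-paths from $x$ to $x\wedge y$ and from $x\wedge y$ to $y$. By minimality of $d$, all their steps are in $w$.

Hence the pair below $d$ has one component equal to $d$. The hypotheses are invariant under reversing all tuples, so assume that the pair is $(d,u)$ with $u<d$. Among all such $u$, choose one that is minimal in the preorder $w$.

Take $(d,b_2,b_3,u)\in H$ with $b_2\,\beta\,b_3$. After meeting with $d$, we have $b_2,b_3\le d$. As $d\,w\,b_2$, $b_3\,w\,u$ and $(d,u)\notin w$, we get $b_3\ne d$ and $(b_2,b_3)\notin w$. By $(\ast)$, $b_2=d$.

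Take a $g$-path from $d$ to $b_3$ whose elements are $\le d$, and let $u'$ follow the last occurrence of $d$. By $(\ast)$, $u'\,w\,b_3$. So $u'\,w\,u$, and $(d,u')\notin w$. The choice of $u$ gives $u\,w\,u'$, and hence $u\,w\,b_3$. Replacing $b_3$ by $u$ yields $(d,d,u,u)\in H$. ∎

Fix $k_0$ and a walk $v_0f_1v_1\cdots f_nv_n$ in $G$. Reading $f_i$ in the direction of the walk, put
$$c_i=C_{k_0}(v_{i-1},v_{i-1})\,[f_i]\,C_{k_0}(v_i,v_i),\qquad \pi[i,j]=c_{i+1}\cdots c_j,\qquad \pi[i,i]=1 .$$
A number is *bounded* if it is at most a computable function of $Q$ and $k_0$. In particular, the bound does not depend on the graph or the walk.

**Lemma 16.** *If $Q$ has no conflict, then $\pi[0,n]$ is available between $v_0$ and $v_n$ at a bounded level.*

*Proof.* For an interval $I$ of positions, let $\mathrm{lev}(I)$ be the least level at which $\pi[i,j]$ is available between $v_i$ and $v_j$ for all $i\le j$ in $I$. A single edge has level at most $k_0+2$. The union of two adjacent intervals has level at most one more than the larger of their levels.

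Simon's theorem [18] states that every word over a finite semigroup $S$ has a factorisation tree of height at most $9|S|$ in which, whenever a node has more than two children, they all evaluate to the same idempotent. We apply it to $\mathcal R\cup\{\emptyset\}$. It then suffices to bound the level of an interval that is divided by *cut points* into *segments* of bounded level, all with the same idempotent relation $e$.

*Step 1: choosing anchors.* Let $J$ be an interval between two distinct cut points. Let $r_J$ be the intersection of all $ere$ such that $r$ is available at level $\mathrm{lev}(J)+9$ from a cut point of $J$ to a later one. Let $X(J)$ be the set of reflexive points of $r_J$. Then $r_J\subseteq e$, $er_J\subseteq r_J$ and $r_Je\subseteq r_J$. The set $X(J)$ can only shrink as $J$ grows.

We bound $\mathrm{lev}(I)$ for all such intervals $I$ by induction on $|B\setminus X(I)|$. Let $X=X(I)$. Split $I$ from the left into shortest intervals $J$ with $X(J)=X$, and a remainder that is empty or has a larger set. Removing the last segment of such a $J$ leaves nothing, or an interval with a larger set. By induction, all these pieces have bounded level.

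Group the intervals $J$ into *blocks* of $|B|$ triples. What is left at the end has bounded level. Across each triple, the relation $r_J$ of its middle interval is available at a bounded level. So is, across each block, the product of these $|B|$ relations. We claim that this product is
$$s=e\,\mathrm{id}_X\,e .$$
It contains $s$, because each factor absorbs $e$ and has the reflexive points $X$. Conversely, a sequence of labels witnessing the product repeats some label. By absorption, that label is a reflexive point of a factor, so it lies in $X$.

Thus $s\in\mathcal R$, $s\subseteq e$ and $ss=es=se=s$. The set $X$ is closed under $\wedge$, as it is the set of reflexive points of a relation in $\mathcal R$.

Call the ends of the blocks *anchors*. Let $k_1$ be a bounded number such that each block has level at most $k_1$, and $s$ is available across it at level $k_1$. We may assume $\mathrm{lev}(I)>k_1$. Put
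$$\mathcal W=\{w\in\mathcal R\mid s\subseteq w=ww=sws\}.$$

**Claim.** Every $w\in\mathcal W$ is available at a bounded level from each anchor to each later one.

The claim for $w=s$ makes $e$ available between anchors, by (A1). This bounds $\mathrm{lev}(I)$, so it remains to prove the claim.

We treat larger relations first. Fix $w$. Let $n_w$ be the intersection of $\top$ and all members of $\mathcal W$ that strictly contain $w$, and let $\beta=s\,n_w\,s$. As $n_w$ is transitive and contains $w$, we have $w\subseteq\beta\in\mathcal W$, and hence $w\beta w=\beta$. Moreover, $\beta$ lies in every member of $\mathcal W$ that strictly contains $w$.

Between anchors at most two blocks apart, $s$ is available at a bounded level, and so are $w$ and $\beta$. Between other anchors, $\beta$ is available at a bounded level: use $s$ on the first and last block, and the induction hypothesis for $n_w$ in between.

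*Step 2: skipping loops.* Take two anchors at least three blocks apart, and let $[i_0,j_0]$ be the interval between them without its first and last block. Starting at $i=i_0$, we divide it into *moves* $[i,j]$. Repetitions are only sought up to $j_0$.

- In trail mode, suppose that the edge $f_{i+1}$ occurs again, for the last time as $f_j$. The *loop* is $[i+1,j-1]$. With $c=c_{i+1}$, the move has the relation $c\cap L^{-1}$ if the two directions agree, and $1\cap c(1\cap L)c^{-1}$ otherwise.
- In acyclic mode, suppose that the node $v_i$ occurs again, for the last time as $v_j$. The loop is $[i,j]$, and the move has the relation $1\cap L$.
- If there is no repetition, then $j=i+1$ and the move has the relation $c_j$.

Here $L$ is defined as follows. If the loop $[i',j']$ contains at most one anchor, then $L=\pi[i',j']$. Otherwise the loop is *long*, and
$$L=\pi[i',a]\;\beta\;\pi[a',j'],$$
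where $a<a'$ are its first and last anchors.

Each $L$ is available at a bounded level. Some moves stay at a node and have a relation contained in $1$, and the others follow a legal path. By (A4), the product $t$ of all moves is available at a bounded level. If $sts\subseteq w$, then $w$ is available between our two anchors, as required.

*Step 3: finding a crossing.* Suppose instead that $sts\not\subseteq w$. Let $t_l$ be the product of the first $l$ moves, followed by the value of $\pi$ on the rest of $[i_0,j_0]$. Then $st_0s=ses\subseteq w$. Take the first $l$ with $st_ls\not\subseteq w$. A move $[i,j]$ without a long loop has a relation contained in $\pi[i,j]$. So move $l$, say $[i,j]$, has a long loop, with first and last anchors $a<a'$.

Let $P$ be the product of the earlier moves. Form a crossing $H_0$ with the lanes $P\,\pi[i,a]$ and $\pi[a',j_0]$, sharing only the repeated edge or node of move $l$. Then $H_0[\beta]=t_l$ and $P\,\pi[i,a]\,e=t_{l-1}$. In particular,
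$$s\,P\,\pi[i,a]\,s\subseteq w. \tag{1}$$
Let $H$ be $H_0$ with a wire for $w$ added before and after each lane. The relation of the first lane of $H$ lies in $w$ by (1). That of the second is $w$, since $\pi[a',j_0]$ is $e$ or $1$.

We show that $(b,b,b,b)\in H$ for all $b\in X$. Let $\ell=\mathrm{lev}(I)$. The relation $s=se$ is available between any two anchors at level $\ell+1$, and so is $\beta\supseteq s$. Therefore loops are available at level $\ell+3$, moves at level $\ell+5$, and products of consecutive moves at level $\ell+8$. This remains true if move $l$ uses $s$ in place of $\beta$. So $H_0[s]$ is available from $i_0$ to $j_0$ at level $\ell+9$.

By the definition of $X$, the label $b$ is a reflexive point of $eH_0[s]e$. Hence there are $(x,y,x',z)\in H_0$ and $d\in X$ with
$$b\,e\,x,\qquad y\,e\,d\,e\,x',\qquad z\,e\,b .$$
The second lane gives $x'\,e\,b$, and so $y\,e\,b$. As $b,d\in X$, the pairs $(b,x)$, $(y,b)$, $(z,b)$, $(y,d)$ and $(d,x')$ lie in $s$, and so in $w$. By (1), $b\,w\,d$, and hence $b\,w\,x'$. Thus $(b,b,b,b)\in H$.

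Since $w=w\,\mathrm{id}_X\,w$, both lanes of $H$ have exactly the relation $w$, and $(c,c,c,c)\in H$ for every reflexive point $c$ of $w$.

*Step 4: using the absence of conflicts.* If $r\in\mathcal R$ satisfies $r=srs\supsetneq w$, its powers increase. So $r^+$ is one of these powers, belongs to $\mathcal W$, and contains $\beta$.

This applies to $r=H[\beta]=wt_lw$. It contains $w$ because $H$ contains the constant tuples over $X$, and it differs from $w$ by the choice of $l$. The relations $r$, $w$ and $\beta$ are unchanged by composing with $s$ on either side, so all intermediate labels can be taken in $X$. The restrictions of $H$, $w$ and $\beta$ to $X$ therefore satisfy the hypotheses of Lemma 15. We obtain $b,b'\in X$ with $(b,b,b',b')\in H$ and $(b,b')\notin w$.

A segment contains an edge, so $w=wew$ is the relation of a bridged wire. Conditions (C1) and (C2) hold. Since $Q$ has no conflict, (C3) fails, that is, $w\preceq\hat w$. For large $N$ it follows that
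$$w=(sws)^N\preceq(s\hat ws)^N=(s\hat ws)^+ .$$
The last relation belongs to $\mathcal W$ and contains both $w$ and $(b,b')$. By the induction hypothesis it is available at a bounded level between any two anchors. By (A1), so is $w$. ∎

## 6 Rewriting Join-on-Free CN2RPQs

By Lemma 4(b), every certain answer is witnessed by an accepting network of trees that maps to $G$. Each tree consists of the path between its terminals and of subtrees hanging from this path.

**Lemma 17.** *Suppose that $Q$ has no fork. In a witnessing network of trees with the fewest nodes, every hanging subtree has rank at most $N=|\mathcal R|\cdot2^{|\mathcal R|}$.*

*Proof.* For a node $z$ of a hanging subtree, let $u(z)$ be the relation of the subtree rooted at $z$. Let $D(z)$ be the set of relations obtained by deleting one leaf strictly below $z$. By minimality, each $u'\in D(z)$ satisfies $u(z)\subseteq u'$ and $u(z)\not\preceq u'$. Colour $z$ with $(u(z),D(z))$.

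A tree of rank greater than $N$ with at most $N$ colours has a node with two incomparable descendants of its own colour. To see this, take a node with two child subtrees of rank $N$. Either both contain its colour, or we apply induction to one that does not.

Suppose that there is such a node, with colour $(u,D)$. Cutting holes at the two descendants gives a term $g_0$ with $g_0(u,u)=u$. The maps $L=g_0(\cdot,u)$ and $R=g_0(u,\cdot)$ send the non-empty set $D$ into itself.

Let $\varepsilon$ be an idempotent in the minimal ideal of the finite semigroup $S$ generated by these maps. Then $\varepsilon S\varepsilon$ is a group, so
$$(\varepsilon L\varepsilon)^n=(\varepsilon R\varepsilon)^n=\varepsilon$$
for some $n\ge1$. Spell $\varepsilon$ as a non-empty word over $L$ and $R$. The two words above then address incomparable holes in an iterate of $g_0$. Fill all other holes with a tree for $u$. As the two words have a non-empty common prefix, the resulting term has the form required in Definition 7. Together with $u$ and any $u'\in\varepsilon(D)$, it is a fork. ∎

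**Theorem 18.** *Let $Q$ consist of an $\mathcal{ELHI}_{PG}$ TBox and a join-on-free CN2RPQ. In each of the trail and acyclic modes, the following are equivalent:*

1. *$Q$ has a rewriting that is a path program.*
2. *$Q$ has a rewriting that is a basic query and remains a rewriting under the walk semantics.*
3. *$Q$ has neither a fork nor a conflict for that mode.*

*Given the satisfiable sorts, these conditions are decidable in 2ExpTime, and a rewriting as in (2) is computable when it exists.*

*Proof.* Basic queries are path programs, so (2) implies (1). Proposition 12 shows that (1) implies (3).

Assume (3). Take a certain answer and a network as in Lemma 17. We show by induction on $h$ that each subtree of rank at most $h$ is available, as a rooted wire, at the image of its root. The level will depend only on $Q$ and $h$.

Such a subtree has a branch from its root such that every subtree $S$ off the branch has smaller rank. If $S$ is attached by the edge $f$, then $\langle fS\rangle$ is available by induction, (A2) and (A3). Let $k_0$ bound the levels of all these attachments. Let $W$ be the branch together with its attachments, viewed as a wire. Then $[W]\preceq\pi[0,n]$ for the walk to which the branch maps, or $[W]\preceq C_{k_0}(v_0,v_0)$ if the branch has no edges. By Lemma 16, $W$ is available at a bounded level, and so is $\langle W\rangle$.

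All ranks are at most $N$. One more application of this argument, to the paths between the terminals, makes each wire of the network available at a level $k$ that is computable from $Q$. Replacing the wires one at a time by the relations $C_k$ preserves acceptance. So $q_k$ returns every certain answer, and it still does so if more paths are allowed. By Lemma 14, (2) holds.

For the complexity, $B$ has exponential size, and $B$ and the basic relations are computable in exponential time. The set $\mathcal R$ is their closure under three operations and has at most doubly exponential size. The preorder $\preceq$ is the greatest relation that preserves acceptance in each coordinate and is preserved by the operations, so it can be computed by iterated deletion. A fork or conflict is specified by a constant number of relations, labels and sorts. We can therefore test all candidates in doubly exponential time. ∎

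With $\mathcal T=\emptyset$, the theorem decides which nested two-way regular path queries can be expressed by path programs in each mode.

**Corollary 19.** *If $Q$ as in Theorem 18 has a path program as a rewriting, then its data complexity is in NL. The converse fails in both modes, already for DL-Lite and one-way regular path queries.*

*Proof.* Under the walk semantics, a basic query is an existential formula with positive uses of transitive closure, and so can be evaluated in NL. The OMQ of Example 9 is equivalent to a regular path query and has no rewriting in trail mode. Every path program for acyclic paths can be simulated by one for trails, so it has none in acyclic mode either. ∎

**Remark 20.** Theorem 18 also holds if $\bot$ may occur in concept inclusions and, as in [13], only consistent graphs count. Treat $\bot$ as a concept name, with $\exists r.\bot\sqsubseteq\bot$ for all roles. A graph is then consistent iff it has a labelling that avoids $\bot$. Record such a labelling in the sorts, and admit only edge sorts that respect it. All networks are then consistent, so Section 4 applies. The recorded labels affect neither the constraints $C_k$ nor acceptance, so the rewriting does not need to read them.

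## 7 Conclusion

For $\mathcal{ELHI}$ ontologies with data tests and join-on-free CN2RPQs, forks and conflicts determine exactly which OMQs have rewritings that match only trails or only acyclic paths. Under the walk semantics, DL-Lite always admits a rewriting [13]. Without it, two role inclusions can exclude every path program. Support for unbounded walks is therefore a real requirement on target engines, and our test identifies the OMQs for which it can be dropped.

Several questions remain open. We have no matching lower bound for the decision problem, and we have not tried to keep the rewritings small. They use the full regular patterns of GQL, so our positive result does not automatically carry over to the narrower pattern syntax of Cypher. Finally, our algebra does not capture joins on non-answer variables or role disjointness, and Lemma 15 does not apply to disjunctive ontologies.
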